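# Solving Concave Lattice Games in Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

Let the rows of a matrix game be the integer points of a polytope in $d$ dimensions, and let each column be a concave function of the row. Suppose that entries, supergradients and best replies of the column player are available on request. We give a randomized algorithm that finds exact optimal strategies for both players with $2^{O(d)}\mathrm{poly}(\ell)$ requests and as many integer linear programs in $d+2$ variables, where $\ell$ is the bit length of the data. With a recent algorithm for integer linear programming, the total time has the same form. The order $2^{O(d)}$ is best possible. The proof rests on a new bound for nested sequences of convex sets of lattice points.

## 1. INTRODUCTION

Consider a matrix game $A=[a(x,y)]$ in which Player 1, the maximizer, chooses $x\in\{0,1,\ldots,m\}$, and each column is concave in $x$. Benjamin and Goldman [2] showed that two consecutive rows suffice for optimal play, and that rounding the solution of a continuous game identifies them; see also Howard [12]. Such a game can therefore be solved without inspecting most of its rows. The appendix of [2] asks about more general sets of pure strategies.

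If Player 1 allocates $d$ kinds of indivisible resource, the rows become the integer points of a polytope in $[0,m]^d$. Few rows are still needed: $2^d$ suffice, by an easy consequence of Doignon's theorem [6]. But rounding no longer finds them. Already for $d=2$, an indispensable row can lie at distance $m/2$ from the continuous solution (Section 3).

With one column, the problem is concave integer maximization. Lenstra [16] solved integer linear programs in polynomial time for fixed $d$. The dependence on $d$ was reduced to $(\log 2d)^{O(d)}$ by Reis and Rothvoss [18], and recently to $2^{O(d)}$ in [13]. The ellipsoid method [8] carries such bounds over to games whose columns are few enough to list.

When both players have exponentially many strategies, however, the ability to optimize is not enough. Even with best replies for both sides, a general game requires time roughly the square root of the number of rows (Hazan and Koren [10]), and the usual method of adding best replies to a subgame can take exponentially many rounds (Zhang and Sandholm [20]). For games with integer variables, Köppe, Ryan and Queyranne [15] treat pure equilibria in fixed dimension. Carvalho, Lodi and Pedroso [3] find mixed equilibria by generating strategies, without a polynomial bound.

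We show that, given supergradients and the opponent's best replies, *concavity for one player reduces the exact solution of the game to integer linear programming with a singly exponential overhead*. No structure is imposed on the opponent's strategies. If both players choose integer points, in dimensions $d$ and $d'$, and the payoff is concave-convex, the resulting randomized algorithm takes time $2^{O(d+d')}$ times a polynomial in the bit length. The order of the exponent cannot be lowered.

The exponent is the main difficulty. Branching on lattice hyperplanes, or enumerating residues to a modulus of order $d$ as in [5], leads to bounds of the form $d^{O(d)}$. Our reduction does neither, and uses no flatness theorem. It has two new ingredients. The first is geometric: in a decreasing sequence of convex sets of lattice points, all but $2^d\mathrm{poly}(d,\log m)$ steps leave behind a small set of points that bounds every concave function on the preceding set. The second is a way of choosing subgames, organized by a Hadamard matrix, that forces one of the exceptional steps in every phase.

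Section 2 gives the proofs and an application to games with many players. Section 3 gives examples and the lower bounds.

## 2. ANALYSIS

Let $I=\{0,\ldots,m\}^d$, with $d\ge1$ and $m\ge2$. Logarithms have base 2, and "poly" denotes a polynomial of absolute degree. An *ILP* is the problem of finding an integer point in an explicitly given rational polytope, or reporting that there is none.

A set $D\subseteq I$ is *lattice-convex* if $D=\operatorname{conv}(D)\cap\mathbf Z^d$. A *separation routine* for $D$, given $z\in I$, either confirms that $z\in D$ or returns a rational linear inequality valid on $D$ and violated by $z$.

A function $g$ on a lattice-convex set $X$ is *concave* if it is the restriction of a concave function on $\mathbf R^d$. A *supergradient* at $x\in X$ is a vector $s$ such that
$$g(x')\le g(x)+s\cdot(x'-x)\qquad(x'\in X).$$
Superlevel sets of $g$, strict or not, are lattice-convex. Values and supergradients, together with a separation routine for $X$, give a separation routine for $\{x\in X:g(x)\ge c\}$. Functions are extended to mixed strategies by expectation.

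We begin with the bound on the number of rows. It is routine, but its proof will be needed later.

**THEOREM 1:** Let $X$ be lattice-convex. For every distribution $p$ on $X$ there is a distribution $p'$ on at most $2^d$ points of $X$ such that $g(p')\ge g(p)$ for every concave $g$. In particular, a game with concave columns has an optimal strategy for Player 1 using at most $2^d$ rows.

**PROOF:** Doignon's theorem [6] states that a finite family of convex sets in $\mathbf R^d$ has a common integer point if every $2^d$ of them do. Let $S$ consist of $2^d+1$ points in the support of $p$. The theorem gives an integer point $r$ lying in $\operatorname{conv}(S\setminus\{z\})$ for every $z\in S$. Maximize $\sum_{z\in S}w_z$ subject to
$$0\le w_z\le p_z,\qquad \sum_{z\in S}w_z(z-r)=0. \tag{1}$$
At the optimum, $r$ is outside the convex hull of $\{z\in S:w_z<p_z\}$, since otherwise $w$ could be increased. Hence $w_z=p_z$ for at least two points. Move mass $w_z$ from each $z$ to $r$. The support shrinks, and by Jensen's inequality no concave function decreases. Repeat as long as possible. ■

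For the main result we make the following assumptions.

**(a)** The rows form a nonempty set $X\subseteq I$, given as the integer solutions of a rational system of linear inequalities. The columns form any finite set $Y$.

**(b)** Each $a(\cdot,y)$ is concave. An oracle, given $(x,y)$, returns the rational number $a(x,y)$ and a rational supergradient of $a(\cdot,y)$ at $x$.

**(c)** An oracle, given a rational mixed strategy $p$ as a list of rows and weights, returns a column minimizing $a(p,y)$.

Let $\ell$ bound the bit lengths of $m$, the system in (a), the names of the columns, and the answers in (b).

**THEOREM 2G:** Under (a)–(c), a randomized algorithm finds the value and an exactly optimal strategy for each player, with probability at least $2/3$. It uses $2^{O(d)}\mathrm{poly}(\ell)$ bit operations, oracle calls and ILPs. Each ILP has at most $d+2$ variables and encoding length $2^{O(d)}\mathrm{poly}(\ell)$.

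This will follow from a statement that does not mention games. Its form is borrowed from the "ellipsoid against hope" method [17, 7], which needs an explicit linear space of small dimension. No such space is available here.

**THEOREM 2C:** Let $X\subseteq I$ be nonempty and lattice-convex, with a separation routine, and let $0<\varepsilon\le1/2$. Suppose that a procedure, given any nonempty $R\subseteq X$, returns a concave function $f:X\to[-1,1]$ with $f\le0$ on $R$. Suppose also that rational values and supergradients of each returned function are available. Then a randomized algorithm finds, with probability at least $9/10$, a convex combination of returned functions that is at most $\varepsilon$ on all of $X$.

The number of calls to the procedure and the sizes of the sets $R$ are $\mathrm{poly}(2^d,\log m,\log(1/\varepsilon))$. The remaining work consists of evaluations, separations, bit operations and ILPs in at most $d+2$ variables. Their number and size are polynomial in the same quantities and in the bit length of the answers received.

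**PROOF (of Theorem 2G):** We use Theorem 2C and the Lemma below, which in particular finds a point in any nonempty lattice-convex set having a separation routine.

We also use the following form of the ellipsoid method [8, Theorem 6.4.9 and Lemma 6.5.15]. A rational linear program given by a separation oracle can be solved exactly in time polynomial in the number of variables and in a bound on the bit length of a single constraint. An optimal dual solution supported on the generated constraints is obtained as well.

Thus, by (c), any subgame $R\times Y$ can be solved in time $\mathrm{poly}(|R|,\ell)$. Let $v_R$ be its value and $p_R,q_R$ the optimal strategies found. Then
$$f_R(x)=2^{-\ell-1}\bigl(a(x,q_R)-v_R\bigr)$$
meets the requirements of Theorem 2C.

By Cramer's rule, the value of any subgame with at most $2^d$ rows has denominator at most an explicit number $\Delta$, with $\log\Delta=O(4^d\ell)$. Apply Theorem 2C with $\varepsilon=2^{-\ell-2}\Delta^{-2}$. Let $R$ be the queried set for which $v_R$ is largest, and let $Y'$ be the union of the supports of all the column strategies obtained. Some mixture of those strategies holds every row to at most $v_R+\frac12\Delta^{-2}$.

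Apply the proof of Theorem 1 to $p_R$, obtaining a strategy on a set $S$ with $|S|\le2^d$. There are fewer than $|R|$ steps. In each, the Lemma finds $r$, with separation by linear programming. Choosing a basic solution of (1) multiplies the common denominator of the weights by at most $(dm)^d$, so bit lengths remain polynomial.

Let $v$ and $v'$ be the values of $X\times Y$ and $X\times Y'$. Then
$$v_R\le v_S\le v\le v'\le v_R+\tfrac12\Delta^{-2}.$$
By Theorem 1, each of $v_S,v,v'$ is the value of a subgame with at most $2^d$ rows. Distinct such values differ by at least $\Delta^{-2}$, so all three are equal. Solving $S\times Y$ therefore gives $v$ and an optimal strategy for Player 1.

For Player 2, use the ellipsoid method to find a distribution $q$ on $Y'$ with $a(x,q)\le v$ for all $x\in X$. One exists because $v'=v$. Separation requires a row with $a(x,q)>v$, if there is one. The bounds on denominators turn this condition into $a(x,q)\ge v+\zeta$, for an explicit $\zeta>0$ of polynomial bit length, and the Lemma applies. We give each of its uses a small enough error probability that the total error is below $1/3$. ■

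By [13], an ILP with $k$ variables and encoding length $L$ can be solved in time $2^{O(k)}\mathrm{poly}(L)$. This recent result is used only to state running times in the two corollaries. With [18] in its place, each factor $2^{O(k)}$ there becomes $(\log 2k)^{O(k)}$. Oracle calls are counted at the cost of writing the question and reading the answer.

**COROLLARY 1:** Under (a)–(c), the game can be solved exactly, with probability at least $2/3$, in time $2^{O(d)}\mathrm{poly}(\ell)$.

Suppose, in place of (c), that $Y\subseteq\{0,\ldots,m\}^{d'}$ is given as in (a), and that each $a(x,\cdot)$ is convex, with subgradients supplied as in (b). Then the same holds with time $2^{O(d+d')}\mathrm{poly}(\ell)$.

**PROOF:** Only the second assertion needs comment. The function $a(p,\cdot)$ is convex and has rational values of polynomial bit length. Bisection on its value, using the Lemma in dimension $d'$, finds an exact minimizer and so implements (c). ■

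Theorem 2C also applies beyond zero-sum games. A distribution on strategy profiles is an *$\varepsilon$-coarse correlated equilibrium* if no player gains more than $\varepsilon$ by always using some fixed strategy instead.

**COROLLARY 2:** Let each of $n$ players have a strategy set $X_i\subseteq I$ as in (a). Let each payoff $u_i$ be integer valued and concave in the player's own strategy, with values and supergradients supplied as in (b). Suppose that expected payoffs under independent, explicitly listed mixed strategies can be computed in polynomial time. Then an $\varepsilon$-coarse correlated equilibrium can be found, with probability at least $2/3$, in time $2^{O(d)}\mathrm{poly}(n,\ell,\log(1/\varepsilon))$.

**PROOF:** Map $\{0,1\}^k$, where $k=\lceil\log n\rceil$, onto the players by $b\mapsto i(b)$. The set $X=\{(x,b):x\in X_{i(b)}\}$ is lattice-convex in dimension $d+k$. The Hamming distance from a fixed $b$ is an affine function on $\{0,1\}^k$. By adding a large multiple of it, we can extend a separating inequality or an affine majorant from one layer of $X$ to all of $X$. The multiplier needs only polynomially many bits. Thus $X$ has a separation routine, and a function with supergradients on each layer has supergradients on $X$.

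Given $R$, restrict each player to the strategies appearing for that player in $R$, together with one fixed strategy found by an ILP. Under our assumption on expectations, Jiang and Leyton-Brown [14] compute in polynomial time an exact correlated equilibrium $\pi$ of the restricted game, with polynomial support. Return
$$f(x,b)=2^{-\ell-1}\,\mathbf E_{s\sim\pi}\bigl[u_i(x,s_{-i})-u_i(s)\bigr],\qquad i=i(b).$$
This is nonpositive on $R$ and linear in $\pi$. Apply Theorem 2C with accuracy $2^{-\ell-1}\varepsilon$, and combine the distributions $\pi$ with the resulting weights. Since $2^k\le 2n$, the time bound follows. ■

We now turn to the two tools behind Theorem 2C. Call $R\subseteq S$ a *$\delta$-net* for $S$ if every lattice-convex $C\subseteq S$ disjoint from $R$ has $|C|\le\delta|S|$. The next proof uses random nets as in [9, 4], isolation by hashing as in [19], and a cutting-plane method that counts lattice points, as in [1].

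**LEMMA:** Let $S\subseteq I$ be lattice-convex, with a separation routine, and let $0<\delta,\eta\le1/2$. With probability at least $1-\eta$, a $\delta$-net for $S$ can be found using $\mathrm{poly}(2^d,\log m,1/\delta,\log(1/\eta))$ separations and ILPs in at most $d+2$ variables. The same bound holds for the size of the net. The other work, and the size of each ILP, are polynomial in this bound and in the bit length of the separating inequalities.

In particular, we can find a point of $S$ or conclude that $S$ is empty, because a net for a nonempty set is nonempty.

**PROOF:** We first show that every nonempty lattice-convex $C$ contains at most $5^d$ points whose convex hull includes at least $8^{-d}|C|$ points of $C$.

At least $2^{-d}|C|^2$ ordered pairs in $C$ are congruent modulo 2, and their midpoints lie in $C$. So for some $r\in C$, the symmetric set $C_0=(C-r)\cap(r-C)$ has at least $2^{-d}|C|$ points. Put $Z=\operatorname{conv}C_0$. Fix $x_0$ in a largest residue class of $C_0$ modulo 4. As $x$ runs through that class, $(x-x_0)/4$ runs through at least $8^{-d}|C|$ integer points of $Z/2$.

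Take a maximal subset $V\subseteq C_0$ whose pairwise distances exceed $1/2$ in the norm with unit ball $Z$. Comparing volumes in the span of $Z$ gives $|V|\le5^d$. Maximality gives $Z\subseteq\operatorname{conv}V+Z/2$, and comparing support functions gives $Z/2\subseteq\operatorname{conv}V$. Thus $r+V$ has the required property.

Next choose a prime $p$ between $4|I|$ and $8|I|$, which takes randomized polynomial time. A *trial of width $w$* draws $(\alpha,b)$ uniformly from $\{0,\ldots,p-1\}^{d+1}$ and returns the $z$-part of a point of
$$S^*=\{(z,k)\in S\times\mathbf Z:\ 0\le\alpha\cdot z+b-pk\le w-1\}, \tag{2}$$
if there is one.

Suppose that $S$ is nonempty and $p/(4|S|)<w\le p/(2|S|)$. The residues of $\alpha\cdot z+b$ are uniform and pairwise independent. So each $z\in S$ is the only possible answer with probability at least
$$\frac wp\Bigl(1-\frac{|S|w}{p}\Bigr)\ge\frac1{8|S|}.$$
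For every power of two $w\le p$, perform
$$\bigl\lceil 8^{d+1}\delta^{-1}\bigl(5^d\ln|I|+\ln(2/\eta)\bigr)\bigr\rceil$$
trials, and let $R$ be the set of answers. There are at most $|I|^{5^d}$ convex hulls of $5^d$ points of $I$. With probability at least $1-\eta/2$, the set $R$ meets every such hull containing more than $8^{-d}\delta|S|$ points of $S$. By the first part of the proof, $R$ is then a $\delta$-net.

If $S$ is given by explicit inequalities, each trial is an ILP in $d+1$ variables, and we are done. In general, $S^*$ is a lattice-convex subset of $\{0,\ldots,dm\}^{d+1}$ with a separation routine. Maintain an explicit polytope containing $S^*$, initially this box, and compute a $1/2$-net for its integer points by the case just settled. If the net is empty, so is $S^*$. If it meets $S^*$, return a common point. Otherwise add a separating inequality for each net point. This at least halves the number of integer points, so $O(d\log(dm))$ repetitions suffice. Divide the remaining error probability among these inner calls. ■

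The second tool is the geometric one. Put
$$\tau=\frac1{\lceil d\log m\rceil},\qquad Q=\frac{4d}{\tau},\qquad \beta=24d+12+4\log Q,\qquad K_0=2^{20d+10}Q^3,$$
$$K=3dK_0,\qquad \omega=5d^2\,2^d,\qquad \Lambda=2^{d+1}(\beta d+2)/\tau .$$
For lattice-convex sets $D'\subseteq D\subseteq I$, say that $D'$ *controls* $D$ if there is a set $W\subseteq D'$, with $|W|\le\omega$, such that
$$g(z)\le K\max_{w\in W}|g(w)|\qquad\text{for all }z\in D\text{ and all concave }g. \tag{3}$$
The empty set controls only itself.

**THEOREM 3:** In any decreasing sequence of lattice-convex subsets of $I$, at most $\Lambda=2^d\,\mathrm{poly}(d,\log m)$ terms fail to control their predecessor.

We postpone its proof until after its application.

**PROOF (of Theorem 2C):** We may assume that $1/\varepsilon$ is a power of two. Put
$$J=3+\log(1/\varepsilon),\qquad P=\lfloor(J+1)\Lambda\rfloor+1,\qquad B=\lceil\log|I|\rceil+1,$$
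and let $T$ be the least power of two such that
$$T>64(J+1)\,\omega K^2B^2P^2. \tag{4}$$
Take the Sylvester–Hadamard matrix of order $T$. Its rows are orthogonal vectors in $\{\pm1\}^T$, and one of them is all ones. Let $H$ consist of these rows and their negatives.

The algorithm maintains a convex function
$$\varphi=\kappa-\sum_i\alpha_if_i,\qquad \alpha_i\ge0,\quad\kappa\le3,\quad\varphi\ge1\text{ on }X, \tag{5}$$
where the $f_i$ are functions already returned. Initially $\varphi=1$. If $\sum\alpha_i\ge2/\varepsilon$, we stop: since $\sum\alpha_if_i\le2$, normalizing the weights gives the required combination. Otherwise $\varphi\le3+2/\varepsilon\le2^J$, and we perform another *phase*, as follows.

Define the lattice-convex sets
$$D_j=\{z\in X:\varphi(z)\le2^j\}\qquad(0\le j\le J),$$
so that $D_J=X$. The phase constructs concave functions $g_1,\ldots,g_T$. For $\chi\in H$ write
$$G_t^\chi=\sum_{s\le t,\ \chi_s=1}g_s,$$
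and define
$$S_t(\chi,j,0)=D_j,\qquad S_t(\chi,j,i)=\{z\in D_j:G_t^\chi(z)\ge i2^j\}\quad(1\le i\le B).$$

In round $t$, compute a $1/(2T)$-net for every set $S_{t-1}(\chi,j,i)$. Call the procedure on the union of these nets, obtaining $f$. Then use the Lemma to find the largest power of two $h\in[\varepsilon2^{-J},1]$ such that $f(z)\ge h2^j$ for some $j$ and some $z\in D_j$. If there is none, then $f<\varepsilon$ on $D_J=X$, and we stop with $f$ as the answer. Otherwise put $g_t=f/(2h)$. Then
$$g_t<2^j\text{ on }D_j\text{ for every }j,\qquad \max_{D_j}g_t\ge2^{j-1}\text{ for some }j. \tag{6}$$

We claim that a completed phase satisfies
$$G_T^\chi<B2^j\quad\text{on }D_j\qquad(\chi\in H,\ 0\le j\le J). \tag{7}$$
Fix $\chi$ and $j$, and omit them from the notation. For $i\ge1$, the set $S_0(i)$ is empty. By (6), every point of $S_t(i)\setminus S_{t-1}(i)$ belongs to
$$\{z\in S_{t-1}(i-1):g_t(z)>0\}.$$
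This set is lattice-convex and misses the net, so it has at most $|S_{t-1}(i-1)|/(2T)$ points. Summing over the rounds gives
$$\max_t|S_t(i)|\le\tfrac12\max_t|S_t(i-1)|.$$
Hence $|S_T(B)|\le2^{-B}|I|<1$, which proves (7).

Let $G=g_1+\cdots+g_T$. Apply (7) to the all-ones row, choosing for each $z$ the least $j$ with $z\in D_j$. This gives $G<2B\varphi$ on $X$. The phase ends by replacing $\varphi$ with
$$\varphi'=\varphi+\frac1P\Bigl(\varphi-\frac{G}{2B}\Bigr)\ \ge\ \varphi .$$
Since $(1+1/P)^P<3$, condition (5) persists through the first $P$ phases. The new sublevel sets satisfy $D_j'\subseteq D_j$.

We now show that some $D_j'$ fails to control $D_j$. If $z\in D_j'$, then $-G(z)\le2BP2^j$. By (7), for every $\chi\in H$,
$$\sum_t\chi_tg_t(z)=2G_T^\chi(z)-G(z)\le4BP2^j.$$
The same bound holds for $-\chi$. Squaring and averaging over the $T$ orthogonal rows gives
$$\sum_{t=1}^T\bigl(2^{-j}g_t(z)\bigr)^2\le16B^2P^2\qquad(z\in D_j'). \tag{8}$$
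The right side does not depend on $T$.

Suppose that every $D_j'$ controlled $D_j$, through a set $W_j$. By (3) and (6), for each $t$ there would be an index $j$ and a point $w\in W_j$ with $2^{-j}|g_t(w)|\ge1/(2K)$. Summing (8) over all $j$ and all $w\in W_j$ would give
$$\frac{T}{4K^2}\le16(J+1)\,\omega B^2P^2,$$
contrary to (4).

For each $j$, the successive sets $D_j$ form a decreasing sequence. By Theorem 3, at most $(J+1)\Lambda<P$ phases can be completed. So the algorithm stops within $PT$ calls to the procedure.

All the parameters, the number of nets, and the bit lengths of the coefficients in (5) are $\mathrm{poly}(2^d,\log m,\log(1/\varepsilon))$. Every set passed to the Lemma has a separation routine obtained from supergradients. A net works for all lattice-convex subsets at once, so it does not matter that the returned functions depend on the nets. Choose $\eta$ so that the total error is at most $1/10$, and terminate the run if an error causes it to exceed the bounds above. ■

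It remains to prove the geometric theorem. We measure an ellipsoid chiefly by the part of a torus that a small copy of it covers, and give only a small weight to its ordinary volume. Stretching the ellipsoid toward a distant point either covers much more of the torus or reveals a better center in the same residue class. The pigeonhole step that moves the center is in the spirit of Hensley [11].

**PROOF (of Theorem 3):** All ellipsoids are centered at the origin, may have any dimension, and span a subspace generated by integer vectors. Let $E$ have span $V$, and normalize volume on $V$ so that the lattice $V\cap\mathbf Z^d$ has covolume 1. Write $\operatorname{vol}(E)$ for the volume of $E$. Write $\operatorname{tor}(E)\in(0,1]$ for the volume of the image of $E/Q$ in the torus $V/(V\cap\mathbf Z^d)$. For $E=\{0\}$, both numbers are 1.

Both quantities are monotone under inclusion among ellipsoids with the same span. For $0<s\le1$,
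$$\operatorname{vol}(sE)\ge s^d\operatorname{vol}(E),\qquad \operatorname{tor}(sE)\ge s^d\operatorname{tor}(E). \tag{9}$$
To see the second inequality, let $F$ be the Voronoi cell of the lattice in the Euclidean norm $\|\cdot\|_E$ whose unit ball is $E$. Then $\operatorname{tor}(E)$ is the volume of $(E/Q)\cap F$, and $s\bigl((E/Q)\cap F\bigr)\subseteq(sE/Q)\cap F$.

For a vector $u$, define
$$E\oplus u=\{\alpha e+\alpha'u:\ e\in E,\ \alpha^2+\alpha'^2\le1\}.$$
This is an ellipsoid containing $E$ and $\pm u$, and
$$\tfrac12\bigl(E+[-u,u]\bigr)\subseteq E\oplus u\subseteq E+[-u,u]. \tag{10}$$
If $u\in V$, then $\operatorname{vol}(E\oplus u)=(1+\|u\|_E^2)^{1/2}\operatorname{vol}(E)$.

A *frame* in a lattice-convex set $D$ is a pair $(r,E)$ with $r\in\mathbf Z^d$ and $r+E\subseteq\operatorname{conv}D$. Its *score* is
$$\sigma(E)=\beta\dim E+\log\operatorname{tor}(E)+\tau\log\operatorname{vol}(E).$$
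For any frame, $E\subseteq[-m/2,m/2]^d$. Some coordinate projection maps $V$ bijectively onto $\mathbf R^{\dim E}$, and it maps $V\cap\mathbf Z^d$ into the integer lattice. Hence $\operatorname{vol}(E)\le m^d$, and
$$\sigma(E)\le\beta d+1. \tag{11}$$

For each residue class $c$ of $\mathbf Z^d$ modulo 2, let $\sigma_c(D)$ be the supremum of the scores of frames in $D$ with center in $c$. This is nonnegative if $c$ meets $D$, because $E=\{0\}$ is allowed. If $c$ misses $D$, put $\sigma_c(D)=-1$.

Along a decreasing sequence of sets, each $\sigma_c$ is nonincreasing and stays in $[-1,\beta d+1]$. So at most $\Lambda$ steps reduce some $\sigma_c$ by $\tau/2$ or more. It therefore suffices to prove that $D'\subseteq D$ controls $D$ whenever
$$\sigma_c(D')>\sigma_c(D)-\tau/2\qquad\text{for every }c.$$
Under this assumption, every class meeting $D$ also meets $D'$. For each such class, select a frame $(r_c,E_c)$ **in $D'$**, with $r_c\in c$ and
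$$\sigma(E_c)>\sigma_c(D)-\tau. \tag{12}$$
We shall show that
$$D\subseteq\bigcup_c\,(r_c+K_0E_c). \tag{13}$$

Suppose that $z\in D$ is outside this union, and put $\lambda=2^{-3d}$. Consider any integer point
$$x\in\lambda z+(1-\lambda)\operatorname{conv}D. \tag{14}$$
Let $(r,E)$ be the selected frame of the class of $x$, let $V$ be the span of $E$, and put
$$u=z-r,\qquad x'=\frac{x+r}2,\qquad E'=\frac E4\oplus\frac{\lambda u}4 .$$
The point $x'$ is integral, and $x'+E/2\subseteq\operatorname{conv}D$. By (14), $x'$ is a convex combination giving weight $\lambda/2$ to $z$ and weight $1/2$ to $r$. Transferring weight between these two points shows that $x'\pm\lambda u/2\in\operatorname{conv}D$. Averaging and using (10), we see that $(x',E')$ is a frame in $D$, and that
$$E'\supseteq E/8+[0,\lambda/8]\,u. \tag{15}$$
We claim that
$$\sigma(E')\ge\sigma(E)+\beta/2. \tag{16}$$

*Case 1: $u\notin V$.* Let $V'=V+\mathbf Ru$. Choose a linear functional on $V'$ with kernel $V$ that maps $V'\cap\mathbf Z^d$ onto $\mathbf Z$. Its value at $u$ is a nonzero integer. It maps the torus of $V'$ onto $\mathbf R/\mathbf Z$, with fibers that are translates of the torus of $V$.

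By (15), there is an arc of length at least $\lambda/(8Q)$ over which the image of $E'/Q$ occupies volume at least $\operatorname{tor}(E/8)$ in every fiber. Similarly, $\operatorname{vol}(E')\ge(\lambda/8)\operatorname{vol}(E/8)$. By (9), passing from $E$ to $E'$ multiplies each of $\operatorname{tor}$ and $\operatorname{vol}$ by at least $2^{-6d-3}/Q$. The dimension rises by one, and $\tau\le1$. So the score rises by at least
$$\beta-2(6d+3+\log Q)=\beta/2 .$$

*Case 2: $u\in V$.* Now $\|u\|_E>K_0$. Put
$$\nu=2^{17d+6}Q^2,\qquad h=\frac{\lambda}{8Q\nu},$$
so that $\log\nu=\beta/2+5d$ and $hK_0=2$. By (15), the sets
$$E/(8Q)+jhu\qquad(j=0,\ldots,\nu)$$
lie in $E'/Q$. If their images in the torus are pairwise disjoint, then $\operatorname{tor}(E')\ge\nu8^{-d}\operatorname{tor}(E)$. Also $\operatorname{vol}(E')\ge4^{-d}\operatorname{vol}(E)$. The score then rises by at least $\log\nu-5d=\beta/2$.

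It remains to rule out an intersection of two images. This would give an integer vector $w=jhu+e$, with $1\le j\le\nu$ and $e\in E/(4Q)$. Put
$$s=2jh,\qquad r''=r+2w,\qquad E''=\bigl((1-1/Q)E\bigr)\oplus su .$$
Then $r''\equiv r\pmod 2$ and $2s\le1/(2Q)$. By (10),
$$r''+E''\subseteq r+\Bigl(1-\frac1{2Q}\Bigr)E+[0,2s]\,u\subseteq\operatorname{conv}\bigl((r+E)\cup\{z\}\bigr).$$
Thus $(r'',E'')$ is a frame in $D$ in the same class as $r$. Since $\|su\|_E>2hK_0=4$,
$$\operatorname{tor}(E'')\ge(1-1/Q)^d\operatorname{tor}(E),\qquad \operatorname{vol}(E'')\ge4(1-1/Q)^d\operatorname{vol}(E).$$
Using $\log(1-1/Q)\ge-2/Q$, we get
$$\sigma(E'')\ge\sigma(E)+2\tau-4d/Q=\sigma(E)+\tau,$$
which contradicts (12). This proves (16).

Now start with $x_0=z$ and repeat the passage from $x$ to $x'$, obtaining $x_1,\ldots,x_{3d}$. The point $x_i$ is a convex combination of points of $D$ giving weight at least $2^{-i}$ to $z$, so (14) holds throughout. The selected frame for the class of $x_0$ has score greater than $-1$. By (12) and (16), the score of the selected frame rises by more than $\beta/2-1$ at each step. After $3d$ steps it exceeds
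$$3d(\beta/2-1)-1>\beta d+1,$$
contrary to (11). This proves (13).

Finally we construct $W$. For each selected frame $(r,E)$, include $r$. For each of the at most $2d$ endpoints of the principal axes of $r+E$, include at most $d+1$ points of $D'$ whose convex hull contains that endpoint. Then $|W|\le\omega$, and $r+E/d\subseteq\operatorname{conv}W$ for every selected frame.

Given $z\in D$, choose a frame as in (13), and put $y=r-(z-r)/(dK_0)\in\operatorname{conv}W$. For any concave $g$, extended concavely to $\mathbf R^d$, we have $g(y)\ge-\max_W|g|$ and
$$g(z)\le(1+dK_0)\,g(r)-dK_0\,g(y)\le K\max_W|g|.$$
This is (3). ■

## 3. EXAMPLE: A TARGET HIDDEN IN A LATTICE

Let $U$ be a nonnegative integer matrix of order $d$ with determinant $\pm1$, and let $m$ be at least its largest row sum. Player 2 hides a target at one of the sites $Uy$, with $y\in\{0,1\}^d$. Player 1 aims at $x\in I$ and receives
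$$a(x,y)=1-\|U^{-1}x-y\|_\infty .$$
This is concave in $x$. It equals 1 for a direct hit and is nonpositive at every other integer point.

On the $2^d$ sites, the payoff matrix is the identity. Against uniform hiding, each site earns $2^{-d}$ and every other row earns at most zero. The value is therefore $2^{-d}$, and the unique optimal strategy of Player 1 is uniform on the sites. Thus Theorem 1 is sharp, and merely writing down the answer in Theorem 2G can take $2^d$ steps.

If real aim points are allowed, the unique optimal pure strategy is $U(\frac12,\ldots,\frac12)$. Take $d=2$, let the columns of $U$ be $(k,k-1)$ and $(k+1,k)$, and put $m=2k+1$. The continuous solution is $(k+\frac12,k-\frac12)$, whereas the matrix game requires all four of
$$(0,0),\quad(k,k-1),\quad(k+1,k),\quad(2k+1,2k-1).$$
Two of these lie at distance $m/2$ from the continuous solution in the maximum norm. So no rule of rounding to nearby points extends the method of [2] to two dimensions.

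The factor $2^d$ is necessary even when the answer is short. Let $X=\{0,1\}^d$, and let there be one column, equal to 1 at an unknown point and to 0 elsewhere. The vector $(1-2x_i)_{i\le d}$ is a supergradient at $x$, wherever the unknown point lies. An unsuccessful query therefore eliminates only the queried row, and any algorithm succeeding with probability $2/3$ needs $\Omega(2^d)$ queries. Exchanging the players shows that the two-sided problem of Corollary 1 needs $2^{\Omega(d+d')}$ queries.

The same functions show that no proper subset of a set $D\subseteq\{0,1\}^d$ controls $D$. Removing the vertices one at a time then shows that the factor $2^d$ in Theorem 3 is also necessary.

For a model to which Corollary 1 applies without any oracle, let Player 1 install integer amounts $x$ of $d$ kinds of capacity, while Player 2 sets $d'$ integer tolls $y$. Player 1 then operates the resulting system and earns
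$$a(x,y)=\max\{(c-Fy)\cdot u:\ Mu\le b+Cx,\ u\ge0\}.$$
Assume that the data are rational and that this program is feasible and bounded for all permitted $x,y$. The payoff is concave in $x$ and convex in $y$, and basic optimal dual and primal solutions supply the supergradients and subgradients. The game can thus be solved exactly in randomized time $2^{O(d+d')}$ times a polynomial in the input length, however many operating variables $u$ there are.

## APPENDIX: POSSIBLE FURTHER GENERALIZATIONS

Theorem 2C also accommodates continuous decisions. Let Player 1 choose $(x,u)$ in a compact convex set, with $x\in X$ integral and $u$ of any dimension. Let the payoff be continuous, jointly concave in $(x,u)$, and at most $1/2$ in absolute value. Suppose that the games restricted to $x\in R$ can be solved, and that values and supergradients of
$$f_R(x)=\max_u a\bigl((x,u),q_R\bigr)-v_R$$
are available. The combination supplied by Theorem 2C yields a mixture of the $q_R$ that holds Player 1 to at most $\max_Rv_R+\varepsilon$. This mixture and the best $p_R$ are therefore $\varepsilon$-optimal. The number of restricted games is $\mathrm{poly}(2^d,\log m,\log(1/\varepsilon))$, independent of the dimension of $u$.

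Three questions remain open. Randomness enters the reduction only through the nets, and we do not know how to construct them deterministically within the same bound. Supergradients enter only through separation, and we do not know whether entries of the matrix alone would suffice. Finally, the constant in our exponent is large. Theorems 1 and 3 both have the sharp base 2, and it would be interesting to know how closely an algorithm can approach it.
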